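# A SHORT PROOF OF THE DUALITY GAP ESTIMATE FOR SEPARABLE NONCONVEX OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the Bertsekas–Sandell estimate for separable problems with $m$ coupling inequalities. The assumptions are theirs: feasibility, compactness, and a rounding condition on the constraints. With $E$ denoting their measure of nonconvexity, we show that the duality gap is at most $mE$, which implies their bound $(m+1)E$. The proof forms an average of primal vectors and deletes its terms one at a time. At most $m$ deletions raise the cost, each by at most $E$. No convexified problem is introduced, and no duality, separation, or Shapley–Folkman theorem is invoked.

## 1. INTRODUCTION

Pricing the coupling constraints of a separable problem splits it into small independent problems, but without convexity it yields only a lower bound on the optimal cost. Building on Aubin and Ekeland [1], Bertsekas and Sandell [2] showed that, under Assumptions A1 through A3 below, this bound errs by at most $(m+1)E$. Here $m$ is the number of coupling constraints and $E$ is the largest nonconvexity of a single subproblem. For linear constraints, estimates with $m$ in place of $m+1$ were obtained by Udell and Boyd [3] and by Bi and Tang [4], who also discuss nonlinear constraints.

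The earlier proofs known to us have three stages. First, a duality theorem identifies the dual value with the value of a convexified problem. This rests on separation and on the closedness of a convex hull. Second, the convexified problem is shown to have a solution with few fractional components. The shortest ways to do so appear to be Zhou's proof of the Shapley–Folkman theorem [5] (see also [6]) and the extreme point argument written out in [7]. Third, each fractional component is rounded. In the setting of [2] this requires Carathéodory's argument once more, because the convexified functions are defined through combinations of a fixed number of points and must be compared with combinations that may be longer (Eqs. 14 and 15 there).

The proof below shortens this route in two ways. It replaces the whole first stage by a one-line recursion that uses only feasibility and the definition of the dual value. It also charges $E$ for each surplus *term* of a weighted sum, rather than for each fractional component. Only two points are then rounded at a time, and for two points the required inequality can be read off the definitions. What remains of the second stage is a single shift of weights, which is written out in full. Apart from compactness, the one outside fact needed is that a homogeneous linear system with more unknowns than equations has a nonzero solution.

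The individual devices are not new. The recursion is that of Blackwell's approachability theorem [8] and of the perceptron convergence proof [9], and it is akin to primal averaging in the dual subgradient method [10]. The shift of weights is the elementary step behind Carathéodory's theorem, and the resulting count of terms is that of [4],[5]. Iterating a two-point inequality is familiar from the theory of approximately convex functions [11]. Closest in outline are the algorithms of Dubois-Taine and d'Aspremont [6] and of Dubois-Taine et al. [12], which also average and then trim. They treat linear constraints, take strong duality as an input, and round whole components. Our contribution is the arrangement, and in particular the pairwise accounting, which we have not seen used for this estimate.

## 2. THE ESTIMATE AND ITS PROOF

The problem under study is

$$\text{(P)}\qquad \text{minimize}\ \ \sum_{i=1}^I f_i(x_i)\qquad \text{subject to}\ \ x_i\in X_i,\quad \sum_{i=1}^I h_i(x_i)\le b .$$

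The data are positive integers $I,m,p_i$, a vector $b\in R^m$, sets $X_i\subset R^{p_i}$, and functions $f_i:\mathrm{conv}(X_i)\to R$ and $h_i:\mathrm{conv}(X_i)\to R^m$. Vectors are compared componentwise, a prime denotes transposition, and $X=X_1\times\dots\times X_I$. All assumptions and definitions are those of [2].

**Assumption A1:** Problem (P) is feasible.

**Assumption A2:** Each set $\{(u,h_i(u),f_i(u))\mid u\in X_i\}$ is compact.

For $\tilde x\in\mathrm{conv}(X_i)$, put

$$\tilde f_i(\tilde x)=\inf\sum_{j=1}^{p_i+1}a^jf_i(u^j),\qquad \tilde h_i(\tilde x)=\inf\sum_{j=1}^{p_i+1}a^jh_i(u^j). \tag{1}$$

Both infima run over the representations $\tilde x=\sum_{j=1}^{p_i+1}a^ju^j$ of $\tilde x$ as a convex combination of points $u^j\in X_i$. The second is taken coordinate by coordinate.

**Assumption A3:** For every $i$ and every $\tilde x\in\mathrm{conv}(X_i)$, some $w\in X_i$ satisfies $h_i(w)\le\tilde h_i(\tilde x)$.

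The least cost of such a point is

$$\hat f_i(\tilde x)=\min\{f_i(w)\mid w\in X_i,\ h_i(w)\le\tilde h_i(\tilde x)\}, \tag{2}$$

and nonconvexity is measured by

$$\rho_i=\sup\{\hat f_i(\tilde x)-\tilde f_i(\tilde x)\mid \tilde x\in\mathrm{conv}(X_i)\},\qquad E=\max_i\rho_i . \tag{3}$$

The dual problem is

$$\text{(D)}\qquad \text{maximize}\ \ d(\mu)=\min_{x\in X}\sum_{i=1}^I\,[f_i(x_i)+\mu'h_i(x_i)]-\mu'b\qquad\text{subject to}\ \ \mu\ge0 .$$

By Assumption A2, the minima in Eq. 2 and in (D) are attained and $E$ is finite. Also $E\ge0$, since $\tilde f_i(u)\le f_i(u)\le\hat f_i(u)$ when $u$ minimizes $f_i$ over $X_i$. We write $\inf(P)$ and $\sup(D)$ for the two optimal values. The latter is finite, as it lies between $d(0)$ and the cost of any feasible point.

**Proposition:** If Assumptions A1 through A3 hold, then

$$\inf(P)-\sup(D)\ \le\ mE\ \le\ (m+1)E. \tag{4}$$

**Proof:** Introduce the following vectors of $R^{m+1}$:

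$$y_i(u)=(h_i(u),f_i(u)),\qquad y(x)=\sum_{i=1}^I y_i(x_i),\qquad c=(b,\sup(D)),\qquad e=(0,\dots,0,1).$$

It suffices to find $\bar x\in X$ with $y(\bar x)\le c+mEe$. The set $y(X)$ is compact by Assumption A2. Let $G$ bound the Euclidean norm $|y(x)-c|$ on $X$.

*Two points.* Given $u,v\in X_i$ and $t\in[0,1]$, let $w\in X_i$ attain the minimum in Eq. 2 for $\tilde x=tu+(1-t)v$. Then $h_i(w)\le\tilde h_i(\tilde x)$ and $f_i(w)\le\tilde f_i(\tilde x)+E$. Since $p_i+1\ge2$, this two-point representation of $\tilde x$ is allowed in Eq. 1, so

$$y_i(w)\le t\,y_i(u)+(1-t)\,y_i(v)+Ee. \tag{5}$$

*Averaging.* For every $s=(\mu,\sigma)\ge0$ in $R^m\times R$ there is an $x\in X$ with $s'(y(x)-c)\le0$. If $\sigma=0$, take a feasible point. If $\sigma>0$, take a minimizer in $d(\mu/\sigma)$, for which the inner product equals $\sigma[d(\mu/\sigma)-\sup(D)]$.

Starting from $s^0=0$, let $x^k$ be such a point for $s^{k-1}$, and set

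$$s^k=[\,s^{k-1}+y(x^k)-c\,]^+ ,$$

where $[\cdot]^+$ is the componentwise positive part. Then $y(x^k)-c\le s^k-s^{k-1}$, and expanding the square gives $|s^k|^2\le|s^{k-1}|^2+G^2$. Summing both inequalities over $k=1,\dots,n$ yields

$$\frac1n\sum_{k=1}^n y(x^k)\le c+\frac{s^n}{n},\qquad |s^n|\le G\sqrt n . \tag{6}$$

*Deleting terms.* The average in Eq. 6 is a sum of $N=nI$ terms of the form

$$S=\sum_{j=1}^N a_j\,y_{i(j)}(u_j),\qquad u_j\in X_{i(j)},\quad a_j>0,\quad \sum_{j:\,i(j)=i}a_j=1\ \text{ for each } i. \tag{7}$$

We lower $N$ to $I$ by repeating the following two moves, both of which preserve this form.

(a) If $N>I+m$, the $I+m$ equations

$$\sum_{j:\,i(j)=i}\delta_j=0\quad(i=1,\dots,I),\qquad \sum_{j=1}^N\delta_j\,h_{i(j)}(u_j)=0$$

have a solution $\delta\ne0$. Choose its sign so that $\sum_j\delta_jf_{i(j)}(u_j)\le0$. Some $\delta_j$ is negative, because they sum to zero. Replace each $a_j$ by $a_j+\tau\delta_j$, with the least $\tau>0$ at which a weight vanishes, and drop the terms of weight zero. No coordinate of $S$ increases.

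(b) If $I<N\le I+m$, two terms $\alpha\,y_i(u)$ and $\beta\,y_i(v)$ share an index $i$. Replace them by the single term $(\alpha+\beta)\,y_i(w)$, with $w$ given by Eq. 5 for $t=\alpha/(\alpha+\beta)$. Since $\alpha+\beta\le1$, the vector $S$ increases by at most $Ee$.

Move (b) is made at most $m$ times. When $N=I$, each index has exactly one term, of weight one, so $S=y(\bar x^n)$ for some $\bar x^n\in X$. By Eq. 6,

$$y(\bar x^n)\le c+mEe+\frac{s^n}{n},\qquad \frac{s^n}{n}\to0\ \text{ as } n\to\infty .$$

As $y(X)$ is compact, a subsequence of $y(\bar x^n)$ converges to some $y(\bar x)$ with $\bar x\in X$, and $y(\bar x)\le c+mEe$. **Q.E.D.**

The consequence drawn in [2] follows at once. If the objective is divided by $I$, the gap is at most $mE/I$, which tends to zero as $I\to\infty$ provided $m$ and $E$ stay bounded.

Assumption A3 and Eqs. 1 through 3 entered only through Eq. 5. Under Assumptions A1 and A2, the Proposition therefore holds with any $E\ge0$ for which Eq. 5 can be satisfied by some $w\in X_i$ for all $i$, $u$, $v$, and $t$. On the other hand, move (b) may charge the same index more than once. The argument as written thus does not give the variant, proved in [3],[4] for linear constraints, in which $mE$ is replaced by the sum of the $m$ largest nonconvexities.

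The factor $m$ cannot be lowered, as an example in the spirit of [3] shows. Take $I=m$, $X_i=\{0,1\}$, and $f_i(u)=u$. Let $h_i(u)$ be $-u$ times the $i$th unit vector, and let $b=(-\varepsilon,\dots,-\varepsilon)$ with $0<\varepsilon<1$. Assumptions A1 through A3 hold, and $E=1$, $\inf(P)=m$, $\sup(D)=m\varepsilon$.
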